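# Secure Neighbor Selection with F+1 Candidates per Agent, for Large F and N under Attacks That Are F-Local at Every Agent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active secure neighbor selection restores consensus after Byzantine agents are isolated, by choosing new links from an undirected graph of candidate neighbors. The existing guarantee requires this graph to be $(F+1)$-robust, which forces a maximum degree of at least $2F$. This paper determines how sparse the graph can be when detection is exact and every agent, compromised or not, has at most $F$ Byzantine candidates. For $F\ge 5\cdot10^5$ and $N\ge 41F$ agents, the minimum number of candidate links is exactly $\lceil (F+1)N/2\rceil$. This many links are already needed against $F$ faults in total, yet an attack on the constructed graphs may take all but $6N/F$ agents. When $F$ and $N/F$ exceed larger absolute constants, the minimum is attained by graphs whose surviving part always has diameter $O(\log(N/F))$. For every $F\ge3$ and $N\ge4F+1$, the formula is correct to within $N/2$ links. The exact result fails if the local bound is imposed on normal agents only.

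## I. Introduction

A multi-agent system (MAS) withstands Byzantine agents only if it has spare links, and these links are costly. How many are needed is a basic question of resilient control [2].

Existing defenses are of two main kinds. Mean-subsequence-reduced (MSR) algorithms discard extreme values and tolerate $F$-local attacks on $(2F+1)$-robust graphs [3]. Detector-based methods identify and isolate attackers [4], [5], after which the remaining agents must still be connected. Gao et al. [1] recently separated the links in use from the links that are available. Their active secure neighbor selection (ASNS) strategy builds on the eigenvector rule of [6]. After each isolation, it extracts a spanning tree from a *pre-discriminative graph* of candidate links. The active links are then as few as possible, but the candidate graph is required to be $(F+1)$-robust.

Robust graphs cannot be very sparse. The fewest links for maximum robustness are found in [7]. By [8, Theorem 2], an $(F+1)$-robust graph with $F\ge3$ has average degree above $F+2-1/(F+2)$. A theorem of Stiebitz [9] implies that its maximum degree is at least $2F$. Yet the obvious necessary condition for recovery is only that each agent has $F+1$ candidates.

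Harary [10] showed that this necessary condition can be met when at most $F$ agents fail in total. For locally bounded failures, Parter and Tzalik [11] preserve the connectivity of an arbitrary given graph with $O(FN\log(N/F))$ links, bounding the failures seen by surviving nodes only. The closest notion is Esfahanian's restricted connectivity [12], in which no node may lose all its neighbors. In that language, a recoverable $(F+1)$-regular graph is one with no restricted vertex cut at all. Equivalently, all its total dominating sets are connected. We know of no earlier construction of arbitrarily large such graphs of a fixed degree.

We work with exact detection and with the bound $F$ imposed at every agent. The contributions are as follows.

1. For $F\ge5\cdot10^5$ and $N\ge41F$, an explicit candidate graph meets the lower bound of $\lceil(F+1)N/2\rceil$ links (Theorem 1). Its maximum degree is about half that of any graph covered by [1].
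2. When $F$ and $N/F$ exceed larger absolute constants, the same number of links guarantees logarithmic diameter after every attack (Theorem 2).
3. For every $F\ge3$ and $N\ge4F+1$, fewer than $(F+2)N/2$ links suffice (Theorem 3).

Section II collects notation and cited results, and Section III states the problem. Section IV contains the constructions and proofs. Section V compares them with existing results, and Section VI concludes.

## II. Preliminaries

Graphs are finite, simple and undirected unless stated otherwise. For $\mathcal G=(\mathbb V,\mathbb E)$, let $N=|\mathbb V|$, and let $N_i$ be the neighbor set of $i$. The graph obtained by deleting $\mathcal B\subset\mathbb V$ is $\mathcal G-\mathcal B$. A cubic graph is a 3-regular graph, and the girth is the length of a shortest cycle. Three known results are used.

**(R1)** [9] Let $f,g:\mathbb V\to\mathbb Z_{\ge0}$ satisfy $|N_i|\ge f(i)+g(i)+1$ for all $i$. Then $\mathbb V$ splits into nonempty sets $Q_1,Q_2$ with $|N_i\cap Q_1|\ge f(i)$ on $Q_1$ and $|N_i\cap Q_2|\ge g(i)$ on $Q_2$.

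**(R2)** For every sufficiently large even $m$, some cubic graph on $m$ nodes has girth at least 6 and diameter at most $2\log_2m$. Indeed, a random cubic graph has the first property with probability bounded away from zero [13], and the second with probability tending to one [14].

**(R3)** [15] A connected graph of maximum degree $d$ with more than $5d^2/4$ links contains two disjoint links with no link between them.

## III. Problem Formulation

### A. System Model

Let $\mathcal G$ be the pre-discriminative graph, with $F\ge1$ and $N\ge F+2$. At time $k$, agent $i$ selects in-neighbors $N_i^+(k)\subseteq N_i$. While it behaves normally, it updates its state by

$$x_i(k+1)=x_i(k)+\epsilon\sum_{j\in N_i^+(k)}a_{ij}(k)\big(x_j(k)-x_i(k)\big), \tag{1}$$

where $\epsilon>0$, $a_{ij}(k)>0$ and $\epsilon\sum_j a_{ij}(k)<1$.

**Definition 1** ([3]). A nonempty set $Q\subset\mathbb V$ is *$r$-reachable* if $|N_i\setminus Q|\ge r$ for some $i\in Q$. The graph is *$r$-robust* if at least one of any two disjoint nonempty sets is $r$-reachable.

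### B. Attack Model

Agents in a set $\bar{\mathcal B}\subsetneq\mathbb V$ may start sending arbitrary messages at any times $k\ge1$. Resilient consensus means that $\|x_i(k)-x_j(k)\|\to0$ for all $i,j\notin\bar{\mathcal B}$.

**Assumption 1.** The set $\bar{\mathcal B}$ is *$F$-local*, meaning that $|N_i\cap\bar{\mathcal B}|\le F$ for every $i\in\mathbb V$.

**Assumption 2.** An agent that sends a false message is announced and isolated before that message is used. No other agent is isolated.

**Remark 1.** Assumption 1 of [1] is likewise stated for each agent, and the proof of [1, Proposition 1] applies the bound to candidate neighbors. The every-agent form is also used in reliable broadcast [16]. It is the natural form when any part of $\bar{\mathcal B}$ may lie dormant, as in [1]. To see this, note that if all of $\bar{\mathcal B}\setminus\{i\}$ attacks, then $i$ is still behaving normally and needs the bound. Assumption 2 is the outcome of detection on which the analysis in [1] relies. Detectors and their communication costs are not studied here.

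**Definition 2.** The graph $\mathcal G$ is *$F$-recoverable* if $\mathcal G-\mathcal B$ is connected for every $F$-local $\mathcal B\subsetneq\mathbb V$. The least number of links in an $F$-recoverable graph on $N$ agents is $E^*(N,F)$.

The goal is to determine $E^*(N,F)$.

## IV. Main Results

We first derive the conditions that a candidate graph must meet. We then build a graph of constant degree, called the frame, and expand it into an optimal candidate graph. Small $F$ is treated last.

### A. Conditions on the Pre-discriminative Graph

**Proposition 1.** Under Assumptions 1 and 2, some selection rule for (1) achieves resilient consensus for all attacks and initial states if and only if $\mathcal G$ is $F$-recoverable.

*Proof.* Let $\mathcal G$ be $F$-recoverable. Subsets of $F$-local sets are $F$-local, so the agents not yet isolated always induce a connected graph. At time 0 and after each isolation, install a rooted spanning tree of that graph. Each non-root agent listens to its parent with a fixed gain $\epsilon a_{ij}=\gamma\in(0,1)$.

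Let $k^*$ be the time of the last installation, $o$ the root, and $h$ the depth of the tree. The root is constant from then on. By (1), the quantity $\max_i2^{-\mathrm{depth}(i)}\|x_i-x_o\|$ shrinks by a factor of at most $(1-\gamma)+\gamma/2$ per step. Hence, over the remaining agents,

$$\max_i\|x_i(k^*+t)-x_o\|\le 2^h(1-\gamma/2)^t\max_i\|x_i(k^*)-x_o\|. \tag{2}$$

Conversely, let $\mathcal B$ be $F$-local, and let $Q$ be one of several components of $\mathcal G-\mathcal B$. Take scalar initial states equal to 1 on $Q$ and 0 elsewhere. Let $\mathcal B$ send only false messages from time 1 on. At time 1, the states are positive on $Q$ and zero on the other components. Afterwards each component averages only its own states, so consensus fails. ∎

**Remark 2.** The one-parent ASNS rule supplies such a tree on any connected graph. It uses the positive eigenvector $v$, with eigenvalue $\lambda>0$, of the Laplacian plus a unit diagonal entry at the leader. Every other agent satisfies $\sum_j(v_i-v_j)=\lambda v_i>0$, where $j$ ranges over its remaining candidates. It therefore has a parent with a smaller entry [1], [6]. Thus ASNS needs no modification on the graphs below.

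**Proposition 2.**

(i) An $F$-recoverable graph has minimum degree at least $F+1$. Hence $E^*(N,F)\ge\lceil(F+1)N/2\rceil$.

(ii) An $(F+1)$-robust graph has maximum degree at least $2F$.

(iii) Let $\mathcal G$ be $F$-recoverable and $(F+1)$-regular, with $N>2F+2$. Then every link $ij$ admits an agent $w$ with $N_w\subseteq(N_i\cup N_j)\setminus\{i,j\}$.

*Proof.* (i) If $|N_i|\le F$, then $N_i$ is $F$-local, and deleting it separates $i$ from the rest.

(ii) Applying Definition 1 to $\{i\}$ and its complement gives $|N_i|\ge F+1$. If all degrees were at most $2F-1$, then (R1) would apply with $f(i)=g(i)=|N_i|-F$. Neither resulting set would be $(F+1)$-reachable.

(iii) The set $(N_i\cup N_j)\setminus\{i,j\}$ has at most $2F$ agents and separates $\{i,j\}$ from a nonempty remainder. So it is not $F$-local, and it contains the whole neighborhood of some agent. ∎

In (iii), $w$ shares at least half its neighbors with $i$ or with $j$. For fixed $F\ge2$, this rules out large random regular graphs and graphs of large girth. It also suggests a design. We use large groups of nearly interchangeable agents, and add a few agents whose neighborhoods lie inside the dangerous cuts.

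### B. Construction of the Frame

Fix $\nu\in\{2,3\}$ and put $q=\nu+3$. Let the *skeleton* $\mathcal S$ be a connected $\nu$-regular graph of girth at least 6. Its $m$ nodes are called *columns*.

The *frame* $\mathcal T$ is the Cartesian product of a 6-cycle and $\mathcal S$. Its nodes are the *cells* $(j,s)$, with row $j\in\mathbb Z_6$ and column $s$. The cell $(j,s)$ is adjacent to $(j\pm1,s)$, and to $(j,s')$ for each neighbor $s'$ of $s$.

The frame is $(q-1)$-regular and triangle-free, and two cells have at most two common neighbors. The *cross* of a cell $u$ consists of $u$ and its neighbors. Each cross has $q$ cells, and distinct crosses share at most two cells.

**Definition 3.** Let $\Gamma$ be the graph joining two distinct cells whenever their columns are equal or adjacent.

- A set of cells is *linked* if it is connected in $\Gamma$.
- A *pattern* is a linked set of $q$ cells that is not a cross.
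- Two cells are *partners* if they are distinct and nonadjacent in $\mathcal T$, and their columns are at distance at most 2.

The *mirror* map $\tau(j,s)=(j+3,s)$ preserves all these notions. Each cell is a partner of its mirror image.

**Lemma 1.**

(i) Every linked set of more than $q$ cells contains a pattern.

(ii) Every pattern $P$ has a *spare* cell $p(P)$ such that each cell of $P$ has a partner in $P\setminus\{p(P)\}$.

*Proof.* (i) Delete leaves of a spanning tree in $\Gamma$ until $q+1$ cells remain. Deleting either of two leaves now gives two linked $q$-sets that share $q-1\ge4$ cells. They cannot both be crosses.

(ii) Let $u\in P$. Some cell of $P$ lies outside the cross of $u$. Either it is a partner of $u$, or its column is at distance more than 2 from that of $u$. In the second case, since $P$ is linked, it has a cell at column distance exactly 2, which is a partner of $u$. So the partner graph on $P$ has no isolated node.

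Take a five-node subtree of $\Gamma$ inside $P$, with center $z$. Its other four cells have column distance at most 2 from $z$. Either two of them are partners of $z$, or three are neighbors of $z$ in $\mathcal T$ and hence pairwise partners. In both cases, the partner graph has a component with at least three nodes. Let $p(P)$ be a leaf of a spanning tree of that component. ∎

Given a set $Z$ of *dead* cells, call the other cells *live*. A live cell is *good* if it has a live neighbor, and *enclosed* otherwise.

**Lemma 2.** Suppose that $Z$ contains no pattern.

(i) Any two good cells are joined in $\mathcal T-Z$ by a path of length at most $4\operatorname{diam}\mathcal S+20$.

(ii) Every partner of an enclosed cell is good.

*Proof.* (i) Call a column *intact* if it has no dead cell. A *cluster* is a connected component of the other columns in $\mathcal S$. The dead cells of a cluster form a linked set. By Lemma 1(i), there are at most $q$ of them, and if there are exactly $q$, they form a cross. They therefore occupy at most five rows and at most five columns. In particular, each cluster induces a tree in $\mathcal S$ and has a row that is live throughout the cluster.

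Give each column a *base cell*. In a cluster, use one fixed live row. In an intact column, use any row. Base cells of adjacent columns are within distance 4 in $\mathcal T-Z$. Indeed, they are adjacent if both columns lie in a cluster. Otherwise one column is intact, and changing rows there takes at most three steps.

It remains to show that every good cell $u$ is within distance 10 of a base cell. Let $v$ be a live neighbor of $u$. If $u$ or $v$ is in an intact column, this is immediate. Otherwise both are in one cluster.

A non-backtracking walk in $\mathcal S$ that starts in the cluster reaches an intact column within five steps. Walks entering different branches of the tree do not meet again inside the cluster. Following such walks along rows gives the paths below from $\{u,v\}$ to intact columns.

- Let $u=(j,s)$ and $v=(j+1,s)$. Take $\nu$ paths in each of rows $j$ and $j+1$. Take one more in each of rows $j-1$ and $j+2$, entered within column $s$.
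- Let $u=(j,s)$ and $v=(j,s')$. Take $2(\nu-1)$ paths in row $j$. In each of rows $j\pm1$, take one path from column $s$ and one from column $s'$, leading away from each other.

In either case there are $2\nu+2>q$ paths. Inside the cluster they are disjoint apart from $u$ and $v$, so one of them has no dead cell. It brings $u$ to an intact column within $1+1+5$ steps. Three more steps reach the base cell.

(ii) Let $u$ be enclosed and let $v$ be a partner of $u$. The neighbors of $u$ together with $v$ form a linked $q$-set. This set differs from the cross of $u$ but shares $q-1\ge4$ cells with it, so it is a pattern. Hence $v$ is live.

The cross of $u$ meets the column of $v$ in at most three cells, and these are consecutive. So $v$ has a neighbor in its own column outside that cross. This neighbor is also a partner of $u$, and is therefore live. ∎

### C. Design of the Optimal Candidate Graph

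Put

$$d=F+1,\qquad b=\lceil d/q\rceil,\qquad \rho=qb-d\in\{0,\dots,5\}.$$

Algorithm 1 replaces each cell by $b$ agents and adds a *sentinel* for each pattern. Sentinels run the same protocol as all other agents. Their role is that Assumption 1, applied at a sentinel, prevents its pattern from being wholly compromised. The number of patterns through a cell does not depend on $F$, so the sentinels fit within the degree budget when $F$ is large.

---

**Algorithm 1. Construction of the pre-discriminative graph**

**Input:** $F$, a skeleton $\mathcal S$, and a number $r\ge0$ of additional agents.

**Step 1 (Cells).** Replace each cell $u$ by the agents $V_u=\{(u,\ell):\ell\in\mathbb Z_b\}$. Join all of $V_u$ to all of $V_v$ whenever $u$ and $v$ are adjacent in $\mathcal T$. The mirror image of $(u,\ell)$ is $(\tau u,\ell)$.

**Step 2 (Sentinels).** Process the classes $\{P,\tau P\}$ of patterns one at a time, choosing a member $P$ of each.

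- Add a sentinel joined to all agents in the cells of $P$, except $\rho$ agents of the spare cell. Omit those that have been omitted least often so far.
- Add a second sentinel with the mirror-image neighborhood, even if $\tau P=P$.

**Step 3 (Filling).** The *demand* of a cell agent is $d$ minus its current degree. Let $\delta_u$ be the least demand in $V_u$. For each cell $u$ in rows $0,1,2$, and each $\ell\in\mathbb Z_b$:

- Join $(u,\ell)$ to $(\tau u,\ell+c)$ for $c=1,\dots,\delta_u$.
- If the demand of $(u,\ell)$ was $\delta_u+1$, also join it to $(\tau u,\ell)$.

Let $M_{s,c}$ be the set of links with shift $c$ in column $s$.

**Step 4 (Insertion).** Insert the $r$ additional agents two at a time, and the last one alone if $r$ is odd. Give each its own $M_{s,c}$ that is a perfect matching of column $s$. The two agents of a pair use the same column.

To insert $w$, delete the $2b$ links of its matching in rows $0,1,3,4$. Also delete $\lfloor d/2\rfloor-2b$ of its links in rows $2,5$. Join $w$ to all endpoints of the deleted links.

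If $d$ is odd, take one more link $yz$ of the matching of $w$ and delete it.

- For a pair $w,w'$, choose the deletions for $w'$ so that they avoid $z$, and add $wy$ and $w'z$.
- For a single agent $w$, add $wy$ and $wz$.

---

Sentinels and inserted agents are called *auxiliary*. Let $W$ be the number of sentinels. Let $\sigma\ge30$ be an integer such that each cell belongs to the patterns of at most $\sigma$ sentinels. Then $W$ is even, and $W\le6m\sigma/5$.

**Lemma 3.** Suppose that $b\ge4\sigma$ and $r\le m(b-\sigma-6)$. Then Algorithm 1 produces a simple graph on $N=6bm+W+r$ agents. All degrees equal $d$, except for one degree $d+1$ when $dN$ is odd. Moreover:

- **(P1)** Every pattern contains, within its cells, the whole neighborhood of some agent.
- **(P2)** Auxiliary agents have only cell agents as neighbors. An auxiliary agent with a neighbor in $V_u$ is joined to all of $V_v$ for some partner $v$ of $u$.
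- **(P3)** An agent of $V_u$ is joined to all agents of the adjacent cells. Its other neighbors are auxiliary or lie in $V_{\tau u}$.

*Proof.* Each sentinel has degree $qb-\rho=d$. Step 2 treats mirror agents identically, and it keeps the omission counts within a cell at most one apart. So mirror agents have equal demands, and the demands in $V_u$ lie in $\{\delta_u,\delta_u+1\}$.

Each demand equals $b-\rho$ minus the number of adjacent sentinels, so it lies in $[b-\sigma-5,\,b]$. Step 3 therefore meets all demands exactly. It repeats no link, since a demand of $\delta_u+1$ implies $\delta_u<b$.

Each column now has at least $b-\sigma-5$ disjoint perfect matchings $M_{s,c}$. These accommodate at least $b-\sigma-6$ inserted agents in pairs, which is enough. Since $4b\le d\le6b$, the number $\lfloor d/2\rfloor-2b$ lies in $[0,b]$. For odd $d$ it is at most $b-1$, so the link $yz$ exists and $z$ can be avoided.

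Step 4 preserves all earlier degrees and gives each new agent degree $d$. The one exception is the single agent when $d$ and $r$ are odd, which gets degree $d+1$. Note that $r\equiv N\pmod2$.

Properties (P1) and (P3) hold by construction. For sentinels, (P2) follows from Lemma 1(ii). An inserted agent has neighbors in only one column, and is fully joined to four cells of it. The cross of a cell $u$ in that column contains at most three of these four, so one of them is a partner of $u$. ∎

**Proposition 3.** The graph $\mathcal G$ of Lemma 3 is $F$-recoverable. For every $F$-local set $\mathcal B$,

$$\operatorname{diam}(\mathcal G-\mathcal B)\le4\operatorname{diam}\mathcal S+24.$$

*Proof.* Call agents outside $\mathcal B$ normal. All degrees exceed $F$, so every agent has a normal neighbor. Declare a cell $u$ dead if $V_u\subseteq\mathcal B$. By (P1), no pattern consists of dead cells, so Lemma 2 applies.

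Let the *core* be the set of normal agents in good cells. By (P3) and Lemma 2(i), any two core agents are within distance $4\operatorname{diam}\mathcal S+20$ in $\mathcal G-\mathcal B$. Two agents in the same good cell are joined through a live adjacent cell.

Let $w$ be a normal auxiliary agent. It has a normal neighbor in some $V_u$. If $u$ is good, this neighbor is in the core. If $u$ is enclosed, then by (P2), $w$ is joined to all of $V_v$ for a partner $v$ of $u$. The cell $v$ is good by Lemma 2(ii). In both cases $w$ is adjacent to the core.

Finally, consider a normal agent in an enclosed cell $u$. By (P3), its normal neighbor is either auxiliary or in $V_{\tau u}$. The cell $\tau u$ is a partner of $u$, so it is good. Hence every normal agent is within distance 2 of the core. ∎

**Theorem 1.** If $F\ge5\cdot10^5$ and $N\ge41F$, then

$$E^*(N,F)=\left\lceil\frac{(F+1)N}{2}\right\rceil .$$

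The minimum is attained by an explicit graph in which every agent has $F+1$ candidates, except for one agent with $F+2$ when $(F+1)N$ is odd. Under Assumptions 1 and 2, one-parent neighbor selection on this graph achieves resilient consensus.

*Proof.* The lower bound is Proposition 2(i).

We first show that every large $N$ can be reached, for either value of $\nu$. Suppose that $b\ge4\sigma$, and put $\beta=b+\sigma/5\le1.05b$. Let $m$ be the largest even integer with $6m\beta\le N$, and suppose that $m\ge32$. For a skeleton with $m$ columns, put $r=N-6bm-W$. Then

$$0\le r<12\beta+1.2m\sigma\le12.6b+1.2m\sigma .$$

Since $\sigma\ge30$,

$$m(b-\sigma-6)-1.2m\sigma\ge m(b-2.4\sigma)\ge0.4mb\ge12.8b .$$

So $r\le m(b-\sigma-6)$. Lemma 3 and Proposition 3 then give an $F$-recoverable graph with exactly $N$ agents and $\lceil dN/2\rceil$ links.

Now let $\nu=2$ and $q=5$, and let $\mathcal S$ be a cycle. Let $\alpha_n$ count the linked $n$-sets with a prescribed first column, for $n\le5$. Then $\alpha_0=1$ and $\alpha_n=\sum_{i=1}^n\binom6i\alpha_{n-i}$, which gives

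$$(\alpha_1,\dots,\alpha_5)=(6,\ 51,\ 416,\ 3396,\ 27732).$$

By symmetry, each cell lies in $5\alpha_5/6=23110$ linked 5-sets. A set of five cells is never its own mirror image, so each pattern has exactly one sentinel. We may thus take $\sigma=25000$.

The hypotheses give $b>10^5=4\sigma$ and

$$6\cdot32\,\beta\le201.6\,(F+5)/5\le41F\le N,$$

so $m\ge32$. The consensus claim follows from the proof of Proposition 1. ∎

**Remark 3.** Admissible attacks on this graph can be very large. Keep one agent in each cell and compromise all other agents. Every agent retains at least four normal neighbors, so the attack is $F$-local. Only $6m\le6N/F$ agents survive, and they are still connected.

**Remark 4.** The same graph is optimal against weaker attacks. Let $f\le F$. An $f$-local set together with any $F-f$ further agents is $F$-local. Hence every $f$-local attack leaves an $(F+1-f)$-connected graph. No graph of minimum degree $F+1$ can guarantee more, because an agent of that degree may lose $f$ neighbors.

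A cubic skeleton also gives fast convergence.

**Theorem 2.** There are absolute constants $F_1$ and $C_1$ with the following property. For $F\ge F_1$ and $N\ge C_1F$, some graph $\mathcal G$ with $N$ agents and $\lceil(F+1)N/2\rceil$ links satisfies

$$\operatorname{diam}(\mathcal G-\mathcal B)\le8\log_2(N/F)+24$$

for every $F$-local set $\mathcal B$.

*Proof.* Let $\nu=3$ and $q=6$. A pattern through a given cell lies within column distance 5 of it. This region has at most 94 columns, hence at most 564 cells. Each pattern has at most two sentinels, so we may take $\sigma=10^{12}>2\binom{563}{5}$.

Choose $F_1$ so that $b\ge4\sigma$, and define $m$ as in the proof of Theorem 1. For large $C_1$, we have $m\ge32$, and (R2) supplies a skeleton of diameter at most $2\log_2m$. The first part of that proof applies unchanged. Since $m\le N/(6b)\le N/F$, Proposition 3 gives the bound. ∎

**Remark 5.** Suppose that breadth-first trees are installed on this graph. By (2), the disagreement then falls by a factor $\eta<1$ within $O\big((\log(N/F)+\log(1/\eta))/\gamma\big)$ steps of the last isolation. For fixed $F$, the order of the diameter is optimal, since every graph of maximum degree at most $F+2$ has diameter $\Omega(\log N)$.

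### D. Near-Optimal Design for Small F

If one agent may have large degree, a single hub can take the place of all the sentinels. A hub is used in a similar way in [8], for edge cuts.

**Theorem 3.** If $F\ge3$ and $N\ge4F+1$, then

$$\frac{(F+1)N}{2}\le E^*(N,F)<\frac{(F+2)N}{2}.$$

*Proof.* First let $N=2t+1$, so that $t\ge2F$. Take agents $y_i,z_i$ for $i\in\mathbb Z_t$, and join $y_i$ to $z_i,\dots,z_{i+F-1}$. Add a hub joined to all of them. There are $(F+2)t$ links.

Let $\mathcal B$ be $F$-local. If the hub is normal, then $\mathcal G-\mathcal B$ is connected. So let the hub lie in $\mathcal B$. The bound at the hub shows that $\mathcal B$ has at most $F$ other members. The bounds at the other agents show that $\mathcal B$ contains neither $F$ consecutive $y$-agents nor $F$ consecutive $z$-agents.

Let $y_i,y_{i'}$ be successive normal $y$-agents, with $i<i'\le i+F$. Call this pair a *break* if their common neighbors $z_{i'},\dots,z_{i+F-1}$ all lie in $\mathcal B$. A break accounts for $(i'-i-1)+(i+F-i')=F-1$ members of $\mathcal B$.

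Suppose that there are two breaks, $(i,i')$ and $(j,j')$. They account for different $y$-agents, and $2F-2>F$, so their $z$-intervals must intersect. One interval then contains the start of the other, say $i'\le j<j'\le i+F-1$. Together the two intervals contain $z_{i'},\dots,z_{i'+F-1}$, which is impossible.

So there is at most one break around the cycle, and all normal $y$-agents lie in one component. Every normal $z$-agent has a normal $y$-neighbor, so $\mathcal G-\mathcal B$ is connected.

For even $N$, take the graph on $N-1$ agents and add one agent with $F+1$ neighbors. An $F$-local set restricts to an $F$-local set of the old graph, and the new agent keeps a normal neighbor. The new graph is thus $F$-recoverable, and it has $(F+2)N/2-1$ links. The lower bound is Proposition 2(i). ∎

## V. Comparisons and Discussions

### A. Comparison with Existing Results

Table I lists the maximum degree that each condition entails, for $F$ and $N$ as in Theorem 1. The first two rows follow from Proposition 2(ii). MSR algorithms do not use Assumption 2, so they solve a harder problem.

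**Table I. Maximum degree of the underlying graph**

| Method | Graph condition | Maximum degree |
|---|---|---|
| MSR [3] | $(2F+1)$-robust | at least $4F$ |
| ASNS as analyzed in [1] | $(F+1)$-robust | at least $2F$ |
| ASNS on the graph of Theorem 1 | $F$-recoverable | $F+1$, or $F+2$ at one agent if $(F+1)N$ is odd |

By Propositions 1 and 2(i), no selection rule for (1) can work with fewer candidate links than the last row uses.

### B. Scope of the Exact Result

The bound at compromised agents is essential. Suppose that it is imposed on normal agents only, and let $\mathcal G$ be connected and $(F+1)$-regular with $N>5(F+1)/2$. By (R3), $\mathcal G$ has two disjoint links with no link between them. Compromising every agent except their four endpoints is then admissible, and it disconnects the survivors. So Theorem 1 is false in that variant. The robustness condition of [1] does cover that variant.

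Some lower limit on $F$ is also necessary. For $F=1$, a graph meeting the lower bound must be a cycle, and Proposition 2(iii) excludes cycles with $N\ge6$. The threshold $5\cdot10^5$ comes from assigning a sentinel to every pattern, and it has not been optimized. For $F$ of practical size, Theorem 3 locates $E^*(N,F)$ only to within $N/2$ links.

## VI. Conclusion

With exact detection and attacks that are $F$-local at every agent, secure neighbor selection needs exactly $\lceil(F+1)N/2\rceil$ candidate links once $F$ and $N/F$ are large. Local attacks then cost no more links than $F$ faults in total, and the optimum is compatible with logarithmic diameter after every attack. The least $F$ for which this link count is attainable in arbitrarily large networks remains open.
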